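# Fully-Corrective Boosting with Squared Hinge over Low-Dimensional Dictionaries: Exact Learning Rates and the Limits of Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Zhang and Lin derived fast learning rates for fully-corrective boosting with the squared hinge loss, assuming that the number $n$ of weak learners is polynomial in the sample size $m$. For regularized boosting, such an assumption can be replaced by a bound on the dimension of the dictionary. We show that this is impossible under full correction. For dictionaries of covering dimension $V$, we determine the worst-case risk of the optimally stopped algorithm up to constants, as a function of $m$, $n$, $V$ and the Tsybakov exponent. When $n$ is unrestricted, the squared hinge gives no consistency, even on a fixed dictionary of pseudo-dimension one. Label noise restores consistency, with excess surrogate risk of exact order $(\log m)^{-1-2/V}$. For the square loss the exact order is $m^{-(V+2)/(3V+2)}$. A ridge penalty of size $m^{-2}$ improves all three to $O((\log m/m)^{(V+2)/(2V+2)})$.

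## I. Introduction

Boosting [1] builds a predictor by adding one weak learner at a time. Its fully-corrective version [2] refits all coefficients after each addition. Zeng, Zhang and Lin [3] combined this update with the squared hinge loss. For dictionaries of polynomial size, they obtained an excess misclassification error of order $(m/\log m)^{-(q+1)/(2q+4)}$, where $q$ is the Tsybakov exponent.

There are two common ways to control the sample error of boosting. The first bounds the coefficients. The dictionary then enters only through its covering numbers or Rademacher complexity [4], [5], and dimension $V$ leads to the rate $m^{-(V+2)/(2V+2)}$ for the surrogate risk [4]. The second leaves the coefficients free, truncates the predictor, and counts the subspaces that can be selected. This is the approach of [3], and of [6] for the square loss. It costs $\log n$ per iteration, however simple the dictionary is.

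Known results do not tell whether this cost is real. For unstructured finite dictionaries, the regression rate of the orthogonal greedy algorithm matches the minimax lower bounds (see [7]), but those bounds do not apply in low dimension. The closest work is that of Siegel and Xu [8] (see also [9]). They proved that small entropy accelerates the numerical convergence of that algorithm, and gave a deterministic example whose third iterate has arbitrarily large variation norm. Sontag [10] showed that sums of two sigmoids can have infinite VC dimension. Zhang and Yu [5] noted that exact line search can take very large steps when the loss has little curvature. These results obstruct particular proofs, but they give no lower bound on the risk of an optimally stopped algorithm.

This paper determines that risk. The contributions are as follows.

- *Negative side:* We prove lower bounds that hold for all iterates at once, and hence for every stopping rule. For the squared hinge, $\log n$ cannot be replaced by any function of the dimension.
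- *Positive side:* We prove matching upper bounds. They show that the square loss and the squared hinge, which have the same guarantees in [3] and [6], are statistically very different.
- *Algorithmic side:* We show that a very small ridge penalty removes the dependence on $n$.

Section II describes the methods, and Section III states the results. Section IV gives a simple example of inconsistency. The remaining proofs are in Section V, and Section VI concludes.

## II. Considered Methods

### A. Fully-corrective greedy update scheme

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. Write $\langle u,v\rangle=\frac1m\sum_i u_iv_i$ for the empirical inner product and $\|\cdot\|_D$ for its norm.

A dictionary $\mathcal G$ is a finite or countable set of functions with $\|g\|_\infty\le1$. For finitely supported $\beta$, put
$$f_\beta=\sum_{g}\beta_g\,g,\qquad \mathcal E_D(f)=\frac1m\sum_i\phi(y_if(x_i)),\qquad F(\beta)=\mathcal E_D(f_\beta)+\kappa\|\beta\|_2^2 .$$
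The loss is the squared hinge $\phi(u)=(1-u)_+^2$ or the square loss $\phi(u)=(1-u)^2$. The residual of $f$ is $r=y(1-yf)_+$ or $r=y-f$, respectively. We take $\kappa=0$ unless stated otherwise.

**Algorithm 1.** Set $\beta^0=0$ and write $f_k=f_{\beta^k}$. For $k=1,2,\dots$:

1. Select a new $g\in\mathcal G$ that maximizes $|\langle r,g\rangle|$, where $r$ is the residual of $f_{k-1}$.
2. Let $\beta^k$ minimize $F$ among the vectors supported on the selected learners.

If all correlations in step 1 vanish, the algorithm halts and the last iterate is repeated. All results hold for arbitrary choices among ties and minimizers.

The upper bounds only need step 1 to attain half of the supremum. The algorithm in [3] is printed without the absolute value. Our lower bounds cover that version too, because every selection they rely on has positive correlation.

### B. Early stopping

For $T\in\mathbb N$ and $1\le\Lambda\le\infty$, the *$(T,\Lambda)$-rule* returns the last iterate $f_k$ with $k\le T$ and $\|\beta^k\|_1\le\Lambda$. The rule of [3] is the case $\Lambda=\infty$.

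## III. Generalization Error Analysis

Let $f_\rho(x)=\mathbb E[y\mid x]$, let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$, and let $\pi$ denote truncation to $[-1,1]$. As in [3], $\operatorname{sgn}(0)=1$. The two losses agree on $[-1,1]$, so the excess surrogate risk of $\pi f$ is $\|\pi f-f_\rho\|_\rho^2$ for both. The excess misclassification error is
$$\mathcal X(f)=\int|f_\rho|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}\,d\rho_X .$$

Throughout, $B\ge1$, $\ 0\le q\le\infty$, $\ m\le n\le\infty$ and $1\le V\le m^{1/4}$.

**Assumption 1.** $\mathcal G$ has at most $n$ elements. For every $0<\tau\le1$ and every finitely supported probability measure $Q$, it is covered by at most $(4/\tau)^V$ balls of radius $\tau$ in $L^2(Q)$.

**Assumption 2.** $f_\rho=f_{\beta^*}$ for some $\beta^*$ with $\|\beta^*\|_1\le B$.

**Assumption 3** (Tsybakov [11]). $\rho_X(|f_\rho|<s/B)\le s^q$ for $0<s\le1$. For $q=\infty$, this means $|f_\rho|\ge1/B$ almost surely.

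Put $k_n=\max\{1,(m/\log n)^{V/(2V+2)}\}$. We consider three cases, each with an effective number of iterations $k_*$, and define
$$\Delta=k_*^{-1-2/V}.$$

| Case | Setting | $k_*$ | $\Delta$ for $n=\infty$ |
|---|---|---|---|
| (a) | squared hinge | $k_n$ | $1$ |
| (b) | squared hinge, $\lvert f_\rho\rvert\le1-1/B$ | $\max\{k_n,\log m\}$ | $(\log m)^{-1-2/V}$ |
| (c) | square loss | $\max\{k_n,(m/V)^{V/(3V+2)}\}$ | $(V/m)^{(V+2)/(3V+2)}$ |

**Theorem 1.** There are $C$ and $m_0$, depending only on $B$, with the following property. In each case, if $m\ge m_0$ and Assumptions 1–3 hold, a $(T,\Lambda)$-rule depending only on $m,n,V$ returns $\hat f$ with
$$\mathbb E\|\pi\hat f-f_\rho\|_\rho^2\le C\Delta,\qquad \mathbb E\,\mathcal X(\hat f)\le C\Delta^{\frac{q+1}{q+2}} .$$

The main result is that no stopping rule does better, even one that knows $\rho$.

**Theorem 2.** There are absolute constants $B_0,m_0,c_0>0$ with the following property. In each case, for all $B\ge B_0$, $m\ge m_0$ and all $n,V,q$ as above, there exist $\mathcal G$ and $\rho$ in that case satisfying Assumptions 1–3 such that, with probability at least $1/5$,
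$$\inf_{k\ge0}\|\pi f_k-f_\rho\|_\rho^2\ge c_0\Delta,\qquad \inf_{k\ge0}\mathcal X(f_k)\ge c_0\Delta^{\frac{q+1}{q+2}} .$$
Moreover, $f_\rho$ is a combination of two weak learners, and Assumption 1 holds in the uniform norm.

When $n$ is polynomial in $m$, we may take $V=\log n$, which imposes no covering restriction. Then $\Delta\asymp\sqrt{\log m/m}$ in case (a). Thus Theorems 1 and 2 of [3] are sharp for their algorithm, for every $q$ and including the logarithm.

For fixed $V$ and $\log n\le m$, case (a) gives $\Delta=(\log n/m)^{(V+2)/(2V+2)}$. Low dimension improves the exponent, but the full $\log n$ remains. In case (c) with $n=\infty$, the rate is slower than $m^{-1/2}$ as soon as $V>2$.

The instance in Theorem 2 depends on $m$. Inconsistency also occurs on a single instance.

**Theorem 3.** There are a pointwise totally ordered dictionary (hence of pseudo-dimension one) and a noiseless distribution, satisfying Assumptions 1–3 with $V=1$, $n=q=\infty$ and $B=17$, for which the squared hinge iterates obey
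$$\mathbb P\Big(\inf_{k\ge0}\mathcal X(f_k)\ge\tfrac16\Big)\to1\qquad(m\to\infty).$$

A small change to the algorithm removes these effects.

**Theorem 4.** Let $\kappa=m^{-2}$. For both losses, the conclusion of Theorem 1 holds with
$$\Delta=\left(\frac{\min\{\log n,\,V\log m\}}{m}\right)^{\frac{V+2}{2V+2}}.$$

## IV. A Toy Example

This section proves Theorem 3. Let $X$ consist of the interval $I=[0,1)$ and two points $z_+,z_-$. Each of the three parts has mass $1/3$, spread uniformly on $I$. The label is $-1$ at $z_-$ and $+1$ elsewhere.

For each even $N$, divide $I$ into $N$ equal cells. For each union $U$ of half of these cells, form $\psi=N^{-2}\mathbf 1_U-\mathbf 1_{I\setminus U}$. Enumerate all these functions as $\psi_1,\psi_2,\dots$, put $\tau_i=4^{-i-2}$, and let $\mathcal G$ consist of
$$g_0=1,\qquad g_i=\tfrac12\mathbf 1_{z_+}+\tau_i(2+\psi_i)\quad(i\ge1),\qquad g^*=-\tfrac18\mathbf 1_{z_-}.$$
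Then $g_0\ge g_1\ge g_2\ge\dots\ge g^*$ and $f_\rho=g_0+16g^*$. All but $2+1/\tau$ learners lie within $\tau$ of $\frac12\mathbf 1_{z_+}$, so Assumption 1 holds with $V=1$.

By Chernoff's bound, the following holds with probability tending to one. Each part of $X$ has empirical mass $1/3+o(1)$. For every $N\le\sqrt m$, each cell contains between $2/3$ and $4/3$ of its expected number of sample points.

On this event, $\langle1,\psi\rangle>0$ exactly when $U$ contains all sample points in $I$. Indeed, both statements are false for $N\le\sqrt m$. For $N>\sqrt m$, one point in $I\setminus U$ outweighs all points in $U$. A set $U$ with this property exists for $N=2m$.

At the first iteration, $g_0$ has correlation $1/3+o(1)$, and all other correlations are below $1/4$ in absolute value. Hence $f_1$ is the constant $\bar y=1/3+o(1)$. Both $f_0$ and $f_1$ misclassify $z_-$.

At the second iteration, $\langle r,g^*\rangle=1/18+o(1)$, while
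$$\langle r,g_i\rangle=\tfrac12\langle r,\mathbf 1_{z_+}\rangle+\tau_i(1-\bar y)\langle1,\psi_i\rangle .$$
The first term is $1/9+o(1)$, and the second is at most $1/64$ in absolute value. Since $\tau_i\to0$, the maximum is attained, at an index with $\langle1,\psi_i\rangle>0$.

The selected span is now generated by $1$ and $u=\mathbf 1_{z_+}/(2\tau_i)+\psi_i$. The function $u-N^{-2}/2$ separates the sample, so the minimal loss is zero and the algorithm halts. Any minimizer $\alpha+\beta u$ has $\alpha\le-1$ and $\alpha+\beta N^{-2}\ge1$. Thus $\beta>0$, and the minimizer is negative on $I\setminus U$, which has mass $1/6$. ∎

## V. Proofs

### A. Concentration inequality

**Lemma 1.** Under Assumption 1, the output $\hat f$ of the $(T,\Lambda)$-rule satisfies
$$\mathbb E\|\pi\hat f-f_\rho\|_\rho^2\le2\,\mathbb E\big[\mathcal E_D(\hat f)-\mathcal E_D(f_\rho)\big]+\frac{CT}{m}\min\{\log n,\,V\log(m\Lambda)\}.$$

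*Proof.* We use [12, Theorem 11.4]. For a class $\mathcal F$ of $[-1,1]$-valued functions and $s>0$, it gives
$$\mathbb P\Big(\exists f\in\mathcal F:\ \|f-f_\rho\|_\rho^2\ge2[\mathcal E_D(f)-\mathcal E_D(f_\rho)]+s+\tfrac1m\Big)\le14\,\mathcal N\,e^{-sm/2568},$$
where $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal F$ at radius $1/(40m)$.

Let $\mathcal F$ consist of the functions $\pi f_\beta$ with at most $T$ terms and $\|\beta\|_1\le\Lambda$. The truncations of a $T$-dimensional space have log-covering number at most $CT\log m$ at radius $1/(80m)$ [12, Theorems 9.4 and 9.5]. The class $\mathcal F$ lies in a union of $n^T$ such sets.

We may also replace each learner by a center of an empirical cover of radius $1/(80m\Lambda)$. This places $\mathcal F$ within $1/(80m)$ of a union of $(320m\Lambda)^{VT}$ such sets. Hence $\log\mathcal N\le CT\min\{\log n,V\log(m\Lambda)\}$. Integrate the tail bound and use $\mathcal E_D(\pi f)\le\mathcal E_D(f)$. ∎

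### B. Numerical convergence and conditioning

Put $\delta_k=F(\beta^k)-F(\beta^*)$ and $\bar\delta_T=(240B)^2T^{-1-2/V}$. Part (i) below adapts the volume argument of [8]. Part (ii) uses the same volumes to control the coefficients.

**Proposition 1.** Let Assumptions 1 and 2 hold, let $\kappa\in\{0,m^{-2}\}$, and let $1\le T\le m$.

(i) $\delta_T\le\bar\delta_T$.

(ii) Let $\kappa=0$, and let $k$ be the first index with $\delta_k\le\bar\delta_T$. Every $\beta$ supported on the first $k$ selected learners satisfies $\|\beta\|_1\le e^{3T}\|f_\beta\|_D$.

*Proof.* Identify each learner with its coordinate vector. Measure distances and volumes of parallelepipeds in the seminorm $\|\beta\|_*^2=\|f_\beta\|_D^2+\kappa\|\beta\|_2^2$.

Among any $j+1$ learners, with $j\le m$, two are within distance $8j^{-1/V}+2/m\le10j^{-1/V}$. Removing one of the two and repeating shows that any $l\le m$ learners span a volume of at most
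$$10^l\,((l-1)!)^{-1/V}\le(60\,l^{-1/V})^l .\tag{1}$$

Let $\gamma_k$ be the absolute correlation of the $k$-th selected learner, and let $h_k$ be its distance from the span of the earlier ones. The gradient of $F$ at $\beta^{k-1}$ vanishes on that span, and
$$F(\beta+\beta')\le F(\beta)+\nabla F(\beta)\cdot\beta'+\|\beta'\|_*^2 .$$
A step along the component of the new learner orthogonal to that span gives $\delta_k\le\delta_{k-1}-\gamma_k^2/h_k^2$. Since $0\le F(\beta^k)\le1$ for all $k$, this implies $h_k\ge\gamma_k$. Convexity gives $\delta_{k-1}\le4B\gamma_k$, and shows that $\delta_k\le0$ once the algorithm has halted.

As long as $\delta_k>0$, it follows that $1/\delta_k\ge1/\delta_{k-1}+1/(16B^2h_k^2)$. Summing and applying the arithmetic–geometric mean inequality gives
$$\prod_{j\le l}h_j\ge\Big(\frac{l\,\delta_l}{16B^2}\Big)^{l/2}\qquad\text{whenever }\delta_l>0 .\tag{2}$$
The left side is a volume, so (1) and (2) prove (i).

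For (ii), assume $k\ge1$ and put $l=k-1$. Since $\delta_l>\bar\delta_T$,
$$h_k\ge\frac{\bar\delta_T}{4B}\ge T^{-3},\qquad \prod_{j\le l}h_j\ge\big(60\,T^{-1/V}\sqrt{l/T}\big)^l .$$
The distance of any one of the $k$ learners from the span of the others is a ratio of volumes. By (1), it is at least $T^{-3}(l/T)^{3l/2}\ge T^{-3}e^{-T}$, with $0^0=1$. Therefore $\|\beta\|_1\le T^4e^T\|f_\beta\|_D\le e^{3T}\|f_\beta\|_D$. ∎

### C. Learning rate analysis

*Proof of Theorem 1.* Write $z=\|\pi f-f_\rho\|_\rho^2$. On misclassified points, $|\pi f-f_\rho|\ge|f_\rho|$. Splitting the integral defining $\mathcal X(f)$ at the level $|f_\rho|=z^{1/(q+2)}/B$ gives
$$\mathcal X(f)\le2B\,z^{\frac{q+1}{q+2}} .$$
By Jensen's inequality, it suffices to bound the surrogate risk.

Suppose first that $k_*=k_n$, which includes case (a). The claim is trivial if $k_n=1$. Otherwise take $T=\lceil k_n\rceil$ and $\Lambda=\infty$. Lemma 1 and Proposition 1(i) bound the risk by $C(T^{-1-2/V}+T\log n/m)\le C\Delta$.

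In case (c) with $k_*>k_n$, take $T=\lceil k_*\rceil$ and $\Lambda=e^{3T}$. Least squares iterates have $\|f_k\|_D\le1$, so the iterate in Proposition 1(ii) has $\|\beta^k\|_1\le\Lambda$. The rule returns this iterate or a later one, so its empirical excess risk is at most $\bar\delta_T$. Since $T\ge\log m$, Lemma 1 gives the bound $C(T^{-1-2/V}+VT^2/m)\le C\Delta$.

In case (b) with $k_*>k_n$, take $T=\lfloor(\log m)/24\rfloor$ and $\Lambda=m$. Let
$$W=\sup_{\|\beta\|_1\le1}\big|\langle y-f_\rho,\ f_\beta|f_\beta|\rangle\big| .$$
Symmetrization and contraction bound $\mathbb EW$ by a constant times the Rademacher complexity of $\mathcal G$. This is $O(\sqrt{V/m})$ by Dudley's entropy bound [13]. Thus $W\le m^{-1/3}$, except with probability $O(m^{-1/24})$.

For the squared hinge, $2\phi(yu)\ge u^2-yu|u|$. On the event $W\le m^{-1/3}$, the iterate in Proposition 1(ii) therefore satisfies
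$$2\ge2\mathcal E_D(f_k)\ge\frac{\|f_k\|_D^2}{B}-W\|\beta^k\|_1^2\ge\Big(\frac1B-m^{-1/12}\Big)\|f_k\|_D^2 .$$
For large $m$, this gives $\|\beta^k\|_1\le2\sqrt B\,e^{3T}\le\Lambda$. Off the event, the empirical excess risk is at most one. Lemma 1 now gives the bound $C(T^{-1-2/V}+m^{-1/24}+V\log^2m/m)\le C\Delta$. ∎

*Proof of Theorem 4.* Since $F(\beta^k)\le1$, we have $\|\beta^k\|_1\le m\sqrt k\le m^2$ for $k\le m$. Proposition 1(i) gives $\mathcal E_D(f_T)-\mathcal E_D(f_\rho)\le\bar\delta_T+B^2/m^2$. Apply Lemma 1 with $\Lambda=m^2$ and
$$T=\big\lceil(m/\min\{\log n,V\log m\})^{V/(2V+2)}\big\rceil .\qquad∎$$

### D. Construction of the hard instance

The dictionary forces the algorithm through a long sequence of learners before it can correct a small region of $X$. Along the way, tiny perturbations of these learners record the signs of the label noise in that region. One further learner then cancels their large parts, and full correction amplifies the recorded noise. The noisy region is scaled as in the usual hypercube lower bounds for classification [14].

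Let $J$ be a large absolute integer, let $B_0=2J$, and let $m$ be large in terms of $J$. **From now on, $c>0$ and all constants in $O(\cdot)$ are absolute and independent of $J$.**

*Parameters.* Put $\bar k=(m/\log m)^{V/(2V+2)}$. Then $1\le k_*\le\bar k$ and $(m/\log m)^{1/4}\le\bar k\le\sqrt m$. Define
$$K=\min\{\lceil Jk_*\rceil,\lfloor\bar k/J^3\rfloor\},\qquad H=\lfloor J^{-7}mk_*^{-2-2/V}\rfloor,\qquad P=KH,$$
$$\epsilon=\frac Pm,\qquad d=\frac{K^{-1/V}}5,\qquad a=\frac d{JK},\qquad\lambda=\frac54 .$$
We have $k_*/(2J^3)\le K\le2Jk_*$, $\ K\ge J$ and $1\le H\le J^{-7}\log n$. Together with $K^{2+2/V}\le m/(J^6\log m)$, these give
$$\frac{\Delta}{4J^{10}}\le\epsilon\le\frac{ad}J,\qquad\sqrt{\frac{\log K}m}\le\frac aJ .\tag{3}$$
In case (b) we also have $K\ge J\log m$. In case (c) we have $H\le J^{-7}Vk_*\le VK/8$.

Finally, let
$$\sigma=(J^2\epsilon)^{1/(q+2)}\le1,\qquad t=\sigma/J,\qquad\mu=\epsilon/\sigma^2\le J^{-2},$$
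with $\sigma=1$ when $q=\infty$.

*Distribution.* The space $X$ has three disjoint parts.

- The set $L$ consists of a point $z_0$ of mass $J\mu$ and a set $L_1$ of $P$ pairs $z_p^+,z_p^-$, indexed by $p\in[K]\times[H]$. Each point of $L_1$ has mass $\mu/(2P)$. On $L$, put $f_\rho=-t$.
- The point $\omega$ has mass $\varrho$. In case (a), $\varrho=\epsilon$ and $f_\rho(\omega)=1$. In case (b), $\varrho=1/m$ and $f_\rho(\omega)=1/2$. In case (c), this point is omitted.
- The cube $M=\{-1,1\}^{3K}$ carries the remaining mass $1-O(1/J)$ uniformly. Let $w_0=\mathbf 1_M$, and let $w_1,\dots,w_{3K}$ be its coordinates, extended by zero. On $M$, put $f_\rho=\frac12+a\sum_{j\ge1}w_j$.

In case (c), put $A=0$ and $\theta=\sigma$. In cases (a) and (b), let $\theta\in(0,\sigma/J]$ be small enough for Lemma 2 below, and let $A>0$ solve
$$\varrho A\,(1+Aa/d)=\epsilon .\tag{4}$$
Since $\varrho\le\epsilon$, this solution satisfies $1/2\le A\le\epsilon/\varrho$. Thus $A\le1$ in case (a), and $A\le m\le e^{K/J}$ in case (b). In all cases,
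$$\max\{1,A\}\,\lambda^{1-K}\le\frac1{5K}\le d .\tag{5}$$

*Dictionary.* For signs $s\in\{-1,1\}^{K\times H}$, put
$$\Psi_i=\sum_{p\in\{i\}\times[H]}s_p\big(\mathbf 1_{z_p^+}-\mathbf 1_{z_p^-}\big),\qquad \Phi_j=\sum_{i\le\min\{j,K\}}\Psi_i,\qquad\Phi=\Phi_K,$$
$$v_j=\begin{cases}d\,w_j+\theta\lambda^{j-2K}\Phi_j,&1\le j\le2K,\\ d\,w_j-A\lambda^{j-3K}\mathbf 1_\omega,&2K<j\le3K.\end{cases}$$
The *links* are $g_1=v_1$, $\ g_{2K+1}=\frac12v_{2K+1}$, and $g_j=v_j-\lambda v_{j-1}$ for the other $j\le3K$.

For $j\le K$, the link $g_j$ equals $\theta\lambda^{j-2K}\Psi_j$ off $M$, so it has $2^H$ versions. The link $g_{2K+1}$ equals $-\frac12A\lambda^{1-K}\mathbf 1_\omega$ off $M$. All other links vanish off $M$.

The dictionary consists of all versions of the links, together with
$$g_0=w_0,\qquad g^\dagger=\tfrac d4(w_{3K}-w_{2K}),\qquad g^*=\big(f_\rho-\tfrac12w_0\big)/J .$$
The learner $g^\dagger$ produces the cancellation
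$$4g^\dagger+v_{2K}-v_{3K}=\theta\Phi+A\mathbf 1_\omega .\tag{6}$$

**Lemma 2.** This instance satisfies Assumptions 1–3, with covers in the uniform norm. In cases (b) and (c), $|f_\rho|\le3/4$.

*Proof.* The last claim is immediate, and $f_\rho=\frac12g_0+Jg^*$ gives Assumption 2. For $s\le1$, the set $\{|f_\rho|<s/B\}$ lies in $L$, and it is empty unless $s>\sigma$. For finite $q$, we have $\rho_X(L)\le J^2\mu=\sigma^q$. This proves Assumption 3.

Next, $\#\mathcal G\le4K2^H\le\sqrt m\sqrt n\le n$. Put $\tau_0=\theta\lambda^{-K}$ and consider three ranges of radii.

- If $\tau\ge3d$, three balls suffice. By (5), all learners except $g_0$ and $g^*$ have norm at most $3d$.
- If $\tau_0\le\tau<3d$, one ball covers all versions of a link. So $3K+3\le(4/(3d))^V$ balls suffice.
- If $\tau<\tau_0$, it is enough that $4K2^H\le(4/\tau_0)^V$. In cases (a) and (b), this holds for small $\theta$. In case (c), it follows from $K2^{VK/8}\le\lambda^{VK}$. ∎

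For a point $z$, let $N_z$ be the number of sample points at $z$, and let $S_z$ be the sum of their labels. Put $Z_p=S_{z_p^+}-S_{z_p^-}$, and read $0/0$ as $0$.

**Lemma 3.** With probability at least $1/5$, all of the following hold.

- **(E1)** For $0\le i,j\le3K$, both $\langle w_i,w_j\rangle-\rho_X(M)\mathbf 1_{i=j}$ and $\langle y-f_\rho,w_j\rangle$ are $O(a/J)$.
- **(E2)** $\sum_{z\in L_1}N_z\le2P/\sigma^2$ and $N_{z_0}\ge JP/(2\sigma^2)$.
- **(E3)** $\sum_{z\in L}|S_z|=O(P/\sigma)$ and $\sum_{z\in L_1}S_z^4/N_z^2=O(P)$.
- **(E4)** $\sum_p|Z_p|\ge P/(4\sigma)$.
- **(E5)** In cases (a) and (b), $m\varrho/2\le N_\omega\le2m\varrho$, and all labels at $\omega$ equal $+1$.

*Proof.* We show that each of (E1)–(E4) fails with probability at most $1/80$. For (E1), use Hoeffding's inequality, a union bound and (3). For (E2), use Chebyshev's inequality and $m\mu=P/\sigma^2\ge J$.

For (E3), note that $\mathbb E|S_z|\le t\,\mathbb EN_z+\sqrt{\mathbb EN_z}$. These bounds sum to $O(P/\sigma)$ over $L$, since $P\ge J$. Also $\mathbb E[S_z^4\mid N_z]=O(N_z^2+t^4N_z^4)$, and $t^4\,\mathbb EN_z^2=O(1)$ on $L_1$. Now apply Markov's inequality.

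For (E4), $Z_p$ is a sum of independent symmetric variables in $\{-1,0,1\}$, with $\mathbb EZ_p^2=\sigma^{-2}$ and $\mathbb EZ_p^4\le4\sigma^{-4}$. Hölder's inequality gives $\mathbb E|Z_p|\ge1/(2\sigma)$. Deleting the $i$-th observation changes $\sum_p|Z_p|$ by at most $\mathbf 1\{x_i\in L_1\}$. By the Efron–Stein inequality, the variance of this sum is at most $P/\sigma^2$. So (E4) fails with probability at most $16/P$.

Finally, (E5) has probability at least $1-4/P$ in case (a), and at least $\frac34(1-1/m)^{m-1}>1/4$ in case (b). ∎

### E. Lower bound analysis

We work on the event of Lemma 3.

**Lemma 4.** Fix any signs $s$ and any $0\le k\le3K$. The two losses have the same unique minimizer on $\operatorname{span}\{g_0,\dots,g_k\}$. Write it as
$$f=b_0w_0+\sum_{j=1}^kb_jv_j/d,$$
and put $r=y-f$ and $u_j=\langle r,w_j\rangle$. Then $y_if(x_i)<1$ for all $i$, and $|f|=O(\sigma/J)$ on $L_1$. Moreover,
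$$b_j=a(1+O(1/J))\quad\text{and}\quad d\,u_j=O(\epsilon)\qquad(1\le j\le k),\tag{7}$$
$$u_j=a(1+O(1/J))\qquad(j>k),\tag{8}$$
$$\Gamma:=\sup\big\{|\langle r,u\rangle|:\ u:X\to\mathbb R,\ |u|\le\sigma\mathbf 1_L+A\mathbf 1_\omega\big\}=O(\epsilon).\tag{9}$$

*Proof.* Start with any least squares coefficients $b$. Put $\alpha_0=1/2$ and $\alpha_j=a$ for $j\ge1$, and set $b_j=0$ for $j>k$. Let $\xi=\max_{j\le k}|b_j-\alpha_j|$. By (E1) and $Ka\le1$,
$$u_j=\alpha_j-b_j+O\big((a+\xi)/J\big)\qquad(0\le j\le3K).\tag{10}$$

We have $f(z_0)=0$. Summing the geometric weights gives $|f|\le5\sigma(a+\xi)/d$ on $L_1$ and $|f(\omega)|\le5A(a+\xi)/d$. Hence (E2), (E3), (E5) and (4) yield
$$\Gamma\le O(\epsilon)+\frac{10\,\epsilon(a+\xi)}d+2\varrho A\Big(1+\frac{5A(a+\xi)}d\Big)=O\big(\epsilon(1+\xi/a)\big).$$

The normal equations give $u_0=0$ and $d|u_j|\le\Gamma$ for $1\le j\le k$. Since $\epsilon\le ad/J$, equation (10) implies $\xi=O((a+\xi)/J)$. For large $J$, this means $\xi=O(a/J)$. The bound on $L_1$ and (7)–(9) follow.

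The least squares solutions thus form a bounded affine set, which must be a single point. Also $|f|<1$ on $M\cup L$ and $f(\omega)\le0$, so all sample margins are below one. The two objectives therefore agree near $b$. By convexity, $b$ is also the unique minimizer for the squared hinge. ∎

**Proposition 2.** The first $3K+2$ selected learners are $g_0,g_1,\dots,g_{3K},g^\dagger$. The selected signs satisfy $s_pZ_p=|Z_p|$ for all $p$.

*Proof.* By (E1) and (5), $\langle y,g_0\rangle=1/2+O(1/J)$, while all other initial correlations are $O(1/J)$. So $g_0$ is selected first.

Suppose that $g_0,\dots,g_k$ have been selected. Off $M$, every learner is dominated by $O(1/J)(\sigma\mathbf 1_L+A\mathbf 1_\omega)$. By (9), this part contributes $O(\epsilon/J)$ to its correlation. The part of $g^*$ on $M$ contributes at most $3J^{-2}d\max_j|u_j|$.

Let $k<3K$. By (3), (7) and (8), the correlations are as follows, up to errors $O(ad/J)$.

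- Every version of $g_{k+1}$ has correlation $ad$, unless $k=2K$.
- The link $g_{2K+1}$ has correlation $ad/2$ until it is selected.
- Every other learner has absolute correlation at most $ad/4$.

So a version of $g_{k+1}$ is selected. If $k<K$, the current iterate vanishes on the pairs indexed by $\{k+1\}\times[H]$. The correlations of the versions then differ only through a positive multiple of $\sum s_pZ_p$, taken over these pairs. The maximizer has $s_pZ_p=|Z_p|$.

Now let $k=3K$. The selected links have correlation zero, and their other versions differ from them only off $M$. With (7), this shows that every learner except $g^\dagger$ has correlation $O(\epsilon/J)$. By (6),
$$4\langle r,g^\dagger\rangle=\theta\langle r,\Phi\rangle+A\langle r,\mathbf 1_\omega\rangle .$$
By (E2) and (E4),
$$\langle r,\Phi\rangle\ge\frac{\epsilon}{4\sigma}-O(\mu\sigma/J)\ge\frac{\epsilon}{8\sigma}.$$
In cases (a) and (b), (7) gives $f(\omega)\le-Aa/(2d)$. Then (4) and (E5) give $A\langle r,\mathbf 1_\omega\rangle\ge\epsilon/4$. In case (c), $\theta=\sigma$. Thus $\langle r,g^\dagger\rangle\ge\epsilon/32$ in every case, and $g^\dagger$ is selected. ∎

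*Proof of Theorem 2.* Call a pair *bad* for $f$ if $f\ge0$ at one of its points. Such a point is misclassified, because $f_\rho=-t$ there. We show that every iterate has at least $cP$ bad pairs.

Before $g^\dagger$ is selected, $f_k(z_p^+)=-f_k(z_p^-)$, so all pairs are bad.

For later iterates, consider the reduction of the loss on $L$,
$$G(f)=\sum_{i:\,x_i\in L}\big[1-\phi(y_if(x_i))\big].$$

*Step 1: $G(f_k)\ge P/40$ for all $k\ge3K+2$.* Let $\sum_jb_j'w_j$ be the least squares fit of the labels on $M$ by $w_0,\dots,w_{3K}$. The computation (10), with all $u_j=0$, gives $b_j'=\alpha_j+O(a/J)$. This fit takes values in $(-1,1)$, so it minimizes both losses on $M$.

By (6), the selected span contains
$$f'=b_0'w_0+\sum_{j=1}^{3K}b_j'v_j/d+\frac\sigma{8\theta}\big(\theta\Phi+A\mathbf 1_\omega\big).$$
On $M$, every learner is a combination of the $w_j$. So no element of $\operatorname{span}\mathcal G$ has smaller loss on $M$ than $f'$. In cases (a) and (b), $f'(\omega)\ge A(J/8-1)\ge1$, so its squared hinge loss at $\omega$ is zero. Since $\mathcal E_D(f_k)\le\mathcal E_D(f')$, it follows that $G(f_k)\ge G(f')$.

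We have $f'(z_0)=0$, and $f'=\sigma\Phi/8+O(\sigma/J)$ on $L_1$. By (E2)–(E4),
$$G(f')=\sum_{z\in L_1}\big[2f'(z)S_z-f'(z)^2N_z\big]\ge\frac P{16}-\frac P{32}-O(P/J)\ge\frac P{40}.$$

*Step 2: such a reduction requires many bad pairs.* Let $f\in\operatorname{span}\mathcal G$ have $\nu$ bad pairs. Every learner, and hence $f$, satisfies
$$f(z_p^+)+f(z_p^-)=2f(z_0).$$
Put $\chi=|\pi f(z_0)|$. On a pair that is not bad, both values are negative, so $|\pi f(z_p^\pm)|\le2\chi$. Also,
$$G(f)\le G(\pi f)=\sum_{z\in L}\big[2\,\pi f(z)S_z-(\pi f(z))^2N_z\big].$$
By (E2) and (E3), the point $z_0$ and the pairs that are not bad together contribute at most
$$4\chi\sum_{z\in L}|S_z|-\chi^2N_{z_0}\le\frac{4\big(\sum_{z\in L}|S_z|\big)^2}{N_{z_0}}=O(P/J).$$
Each point of a bad pair contributes at most $S_z^2/N_z$. By the Cauchy–Schwarz inequality and (E3), these terms sum to $O(\sqrt{\nu P})$. For large $J$, the inequality $G(f)\ge P/40$ therefore forces $\nu\ge cP$.

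Thus every iterate is nonnegative on a subset of $L$ of mass at least $c\mu/2$. Since $\sigma\le J\epsilon^{1/(q+2)}$, we obtain, for all $k\ge0$,
$$\|\pi f_k-f_\rho\|_\rho^2\ge\frac{c\,t^2\mu}2=\frac{c\,\epsilon}{2J^2},\qquad \mathcal X(f_k)\ge\frac{c\,t\mu}2\ge\frac{c}{2J^2}\,\epsilon^{\frac{q+1}{q+2}} .$$
The theorem follows from (3) and Lemma 2. ∎

## VI. Conclusion

We have determined the worst-case learning rates of optimally stopped fully-corrective boosting over dictionaries of given size and covering dimension. After $k$ iterations, the square loss can amplify details of the dictionary of size $e^{-\Theta(k)}$. The flat part of the squared hinge can amplify details of any size, and label noise delays this by only about $\log m$ iterations. A ridge penalty of size $m^{-2}$ prevents both effects.

The lower bounds use specially constructed real-valued dictionaries and exact solutions of both steps of the algorithm. They do not imply failure for the dictionaries in the experiments of [3]. It remains open whether a fixed number of ADMM steps, as used there, regularizes as well as the ridge penalty.
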